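# ON THE COMMUNICATION NEEDED FOR STEIN'S PHENOMENON UNDER GENERAL QUADRATIC LOSS

Claude

*Autonomous unpublished manuscript*

Let $X\sim N_p(\theta,\Sigma)$ and let the loss be $(\delta-\theta)'Q(\delta-\theta)$, with $\Sigma$ and $Q$ known and positive definite. Suppose that $X_i$ is held by an agent who must report the estimate of $\theta_i$. The minimax estimator $X$ needs no communication. We determine, in two models, how much is needed to improve on it. If each agent also sees a fixed set of linear statistics, $X$ can be dominated if and only if three agents share three statistics for which a $3\times3$ determinant formed from $\Sigma Q$ is nonzero. If instead the agents exchange a bounded number of bits, without shared randomness, $X$ is the only minimax estimator they can compute, in any dimension. For fixed $p\ge3$, $\Sigma$ and $Q$, saving an amount $s$ of risk at the origin while doing no worse than $X$ on $\|\theta\|\le\rho$ takes $\log_2\log\log\rho+O(1)$ bits in the worst case. This holds for every fixed $s>0$ below the largest saving available to unrestricted minimax estimators. With one shared random integer and $p\ge3$, three bits suffice to dominate $X$ everywhere.

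AMS subject classifications: 62C15, 62C20, 68Q11.

Keywords and phrases: Stein estimation; minimaxity; admissibility; quadratic loss; communication complexity.

## 1. Introduction

Suppose $X\sim N_p(\theta,\Sigma)$ is observed and $\theta$ is to be estimated under the loss $(d-\theta)'Q(d-\theta)$, where $\Sigma$ and $Q$ are known positive definite matrices. The estimator $X$ is minimax, with constant risk $r_0=\operatorname{tr}\Sigma Q$.

When the data are in one place, $X$ is inadmissible exactly when $p\ge3$, whatever $\Sigma$ and $Q$ may be. Strawderman (2003) shows how improved estimators for $\Sigma=Q=I$ carry over to the general case. These estimators gain by letting the estimate of one mean depend on the observations for other means. Even the reduction to canonical form presumes that the observations can be freely combined. Our aim is to find out how much of this pooling is necessary. We assign coordinate $i$ to an agent who observes $X_i$ and must estimate $\theta_i$, and we limit what the agents learn from one another.

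Section 2 recalls the risk identities of the unrestricted problem. In Section 3 each agent sees a fixed collection of linear statistics, and we give a necessary and sufficient condition for $X$ to be dominated. When coordinates are shared along a graph and $\Sigma Q$ is diagonal, the condition is that some three agents all see one another's data. In general the answer depends on $Q$, unlike the unrestricted case.

In Sections 4 and 5 the agents exchange bits. Without shared randomness, no protocol of bounded length dominates $X$. For fixed $p\ge3$, a fixed saving at the origin below the unrestricted optimum, with no loss on a ball of radius $\rho$, has worst-case cost
$$\log_2\log\log\rho+O(1)\quad\text{bits.}$$
The same number of bits reproduces the risk reduction of any given minimax estimator, to a fixed accuracy on a fixed bounded set.

We know of no earlier characterization of Stein's phenomenon under either constraint. For the unrestricted problem see Stein (1956, 1981), Brown (1971), Berger (1976) and, recently, Bhagwat, Strawderman and George (2026). Efron and Morris (1973) ask which problems should be combined. Gutmann (1982) shows that the phenomenon is impossible with finite sample spaces; his result does not apply here, because each agent keeps a continuous observation. The model of Section 3 is a frequentist version of the quadratic teams of Radner (1962). Work on distributed estimation, such as Duchi, Jordan, Wainwright and Zhang (2014) and Han, Özgür and Weissman (2018), asks how many bits are needed to approach the minimax risk. In our problem the minimax risk is attained with no bits, and the question is domination.

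Several tools are borrowed. The use of the information inequality for admissibility is due to Hodges and Lehmann (1951) and Stein (1956). The rectangle property of protocols and its use in rank bounds are standard (Kushilevitz and Nisan, 1997), as is the distinction between private and shared randomness (Newman, 1991). The construction in Section 5 is a flow to infinity, in the spirit of Lyons (1983), and it is derandomized in the manner of Dvoretzky, Wald and Wolfowitz (1951). The principal new arguments are Lemmas 4.1 and 4.2, which give the lower bound, and the matching construction in Lemma 5.1.

We write $\|\cdot\|$ for the Euclidean norm, $e_i$ for the coordinate vectors, $\nabla\cdot$ for divergence, and $Z=X-\theta$. The $N_p(0,\Sigma)$ density is $\varphi$. Positive constants $c,C$ may change from line to line and may always depend on $p$, $\Sigma$ and $Q$.

## 2. The Case of Unrestricted Communication

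Put $A=\Sigma^{-1}Q^{-1}\Sigma^{-1}$, and let $\lambda$ and $\Lambda$ be its smallest and largest eigenvalues. We write an estimator, possibly randomized, as
$$\delta=X+Q^{-1}\Sigma^{-1}h,$$
and set $\bar h(x)=E[h\mid X=x]$ and $\Delta(\theta,h)=R(\theta,\delta)-r_0$. The following facts are standard.

**Lemma 2.1.**

(a) *If $R(\theta,\delta)<\infty$, then $\Delta(\theta,h)=E_\theta[h'Ah+2h'\Sigma^{-1}Z]$. If $\Delta(\theta,h)\le1$, then $E_\theta\|h\|^2\le C$.*

(b) *Suppose that the integral of $E[\|h\|^2\mid X=x]$ over every unit ball is at most $C_1$, as is true for some $C_1$ if $\delta$ is minimax. Then $E_\theta[\|h\|^2(1+\|Z\|)^k]$ is bounded in $\theta$ for each $k$. The functions $\beta(\theta)=E_\theta h$ and $\Delta(\theta,h)$ are smooth, and they and all their derivatives are bounded. These bounds depend on $h$ only through $C_1$. Moreover*
$$\Delta(\theta,h)=E_\theta[h'Ah]+2\nabla\cdot\beta\ \ge\ \beta'A\beta+2\nabla\cdot\beta. \tag{2.1}$$

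(c) *If in addition each $\bar h_j$ is uniformly Lipschitz in $x_j$, then $\nabla\cdot\beta(\theta)=E_\theta\nabla\cdot\bar h(X)$.*

*Proof.* For (a), expand the loss and use the triangle inequality in $L^2$. Since $\varphi$ is bounded below on the unit ball, (a) gives the hypothesis of (b) for minimax $\delta$. The bounds in (b) follow by summing over unit balls, because $\varphi$ and its derivatives decay faster than any power. Differentiation under the integral and Jensen's inequality give (2.1). Part (c) is integration by parts. □

**Example 2.1.** For $p\ge3$ and $0<a<2(p-2)$, the choice $h=-aX/X'AX$ dominates $X$ (Berger, 1976; Strawderman, 2003, Example 4.1). Every coordinate of this estimator uses all $p$ observations.

## 3. Results for the Case of Shared Linear Statistics

In this section agent $i$ observes $v'X$ for all $v$ in a subspace $V_i\subset R^p$ containing $e_i$. Call $\delta$ *local* if each $\delta_i$ is a function of agent $i$'s observations and of an auxiliary random variable independent of $X$. This variable may be common to all agents.

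**Theorem 3.1.** *Consider the following condition.*

> (T) *There are agents $i_1,i_2,i_3$ and vectors $v_1,v_2,v_3\in V_{i_1}\cap V_{i_2}\cap V_{i_3}$ for which the $3\times3$ matrix $D=(v_a'\Sigma Qe_{i_b})_{a,b}$ is nonsingular.*

(a) *If (T) holds, some local estimator has risk less than $r_0$ for all $\theta$.*

(b) *If (T) fails, every local minimax estimator equals $X$ almost surely. In particular, $X$ is admissible among local estimators.*

*Proof.* (a) Let $Y=(v_1'X,v_2'X,v_3'X)'$, a nondegenerate normal vector. Let $P$ be the matrix with columns $e_{i_1},e_{i_2},e_{i_3}$. The estimator
$$\delta=X-a\,PD^{-1}Y/\|Y\|^2$$
is local. By the chain rule, its $h$ satisfies $\nabla\cdot h=-a/\|Y\|^2$. Stein's identity gives
$$\Delta(\theta,h)\le(a^2\gamma-2a)E_\theta\|Y\|^{-2},$$
where $\gamma$ is the largest eigenvalue of $(PD^{-1})'Q(PD^{-1})$. Take $0<a<2/\gamma$.

(b) Put $w_i=\Sigma Qe_i$. Let $\mathcal C$ be the class of smooth $b:R^p\to R^p$, bounded together with each derivative, such that $b_i$ is invariant under translations in $V_i^\perp$ for every $i$ and
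$$b'Qb+2\sum_i w_i'\nabla b_i\le0. \tag{3.1}$$
By Lemma 2.1, the bias of a local minimax estimator belongs to $\mathcal C$. We show that $\mathcal C=\{0\}$.

Suppose not. For $b\in\mathcal C$ let $K(b)$ be the subspace of directions along which all of $b$ is constant. Choose a nonzero $b$ for which $\dim K(b)$ is largest, and call agent $k$ *active* if $b_k\not\equiv0$.

Fix an active $k$, and average the translates of $b$ over the ball of radius $T$ in $V_k^\perp$. By convexity the averages belong to $\mathcal C$, and they obey the same derivative bounds as $b$. Along some sequence $T\to\infty$ they converge locally uniformly, with all derivatives, to some $b^*\in\mathcal C$.

A fixed translation changes a vanishing proportion of a large ball, so $b^*$ is invariant under $V_k^\perp$. It is also invariant under $K(b)$, and $b^*_k=b_k\not\equiv0$. By maximality, $V_k^\perp\subset K(b)$. Thus $W=K(b)^\perp$ is contained in $V_k$ for every active $k$.

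Let $\tilde w_k$ be the projection of $w_k$ on $W$. We may replace $w_k$ by $\tilde w_k$ in (3.1). If three active agents had linearly independent $\tilde w_k$, these vectors would serve as $v_1,v_2,v_3$ in (T), with $D$ their Gram matrix. Hence the active $\tilde w_k$ span a space $H$ of dimension at most two. If $H=\{0\}$, (3.1) gives $b=0$.

Otherwise, fix a translate of $H$ and a compactly supported Lipschitz function $\zeta$ on it. Multiply (3.1) by $\zeta^2$ and integrate by parts over that translate. The Cauchy–Schwarz inequality gives
$$\int\zeta^2\|b\|^2\le C\int\|\nabla\zeta\|^2 .$$
In one or two dimensions there are $\zeta_n\uparrow1$ with $\int\|\nabla\zeta_n\|^2\to0$. So $b$ vanishes on every translate of $H$, a contradiction.

A local minimax estimator is therefore unbiased, and (2.1) gives $E_\theta h'Ah=0$. □

**Examples 3.1.** (a) *Networks.* Suppose each agent sees a set of coordinates that includes its own. Then (T) asks for sets $I,J$ of size three such that every agent in $I$ sees every coordinate in $J$ and $\det(\Sigma Q)_{J,I}\ne0$. If $\Sigma Q$ is diagonal this forces $I=J$, so three agents must all see one another's data. In that case $X$ is admissible among local estimators on every triangle-free graph, however large its degrees.

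(b) *Dependence on the loss.* Let $p=6$ and $\Sigma=I$, and let the graph be complete bipartite between $\{1,2,3\}$ and $\{4,5,6\}$. Among local estimators $X$ is admissible for $Q=I$, but it is inadmissible for
$$Q=\begin{pmatrix}I&\varepsilon I\\ \varepsilon I&I\end{pmatrix},\qquad0<\varepsilon<1 .$$
Thus Shinozaki's result that admissibility does not depend on $Q$ (see Strawderman, 2003, Section 4) fails for local estimators.

(c) *Estimation in real time.* Suppose $\theta_t$ must be estimated from $X_1,\dots,X_t$, and let $Q=I$. Then (T) holds if and only if, for some $t$, the block of $\Sigma$ with rows $1,\dots,t$ and columns $t,\dots,p$ has rank at least three.

For stationary AR(1) or AR(2) errors, each column of this block after the second is a combination of the preceding two, so there is no Stein effect. For MA(2) errors with lag-two covariance $\gamma_2\neq0$ and $p\ge5$, rows $1,2,3$ and columns $3,4,5$ have determinant $\gamma_2^3$, so there is one.

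## 4. The Case of Finitely Many Bits: A Lower Bound

Now agent $i$ observes only $X_i$ and a private random variable $\omega_i$. The $\omega_i$ are independent of each other and of $X$.

A *protocol* is a finite binary tree. Each internal node belongs to an agent $i$, who writes a bit that is a measurable function of $(X_i,\omega_i)$. All agents see the bit, and it selects the next node. At a leaf $\tau$, agent $i$ reports $\delta_i=X_i+g_{i\tau}(X_i,\omega_i)$, where $g_{i\tau}$ is any measurable function. The *length* of the protocol is the depth of the tree, that is, the worst-case total number of bits. The protocol is *deterministic* if it does not use the $\omega_i$.

A leaf $\tau$ is reached exactly when each $(X_j,\omega_j)$ lies in a certain set $A_{j\tau}$. Consequently
$$E[\delta_i-X_i\mid X=x]=\sum_\tau f_{i\tau}(x_i)\prod_{j\ne i}a_{j\tau}(x_j), \tag{4.1}$$
where $a_{j\tau}(t)=P\{(t,\omega_j)\in A_{j\tau}\}$ and $f_{i\tau}(t)=E[(g_{i\tau}1_{A_{i\tau}})(t,\omega_i)]$. With $N$ leaves, at most $2N$ functions of each coordinate occur.

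The lower bound rests on the fact that a function space of small dimension can be active at only a few widely separated scales. At any other scale, a coordinate can be integrated out of (2.1) with very little error.

For $u\in C_c^\infty(R)$ put
$$\|u\|_{(T)}=\sup_t\Big|\frac1T\int_t^{t+T}u\Big| .$$
Let $U\subset C_c^\infty(R)$ be a linear space of dimension at most $n$. Call the pair $(M,T)$ *regular* for $U$ if
$$2\|u\|_\infty\le M\sup(-u')+M\|u\|_{(T)}\qquad\text{for all }u\in U .$$

**Lemma 4.1.**

(a) *Let $(M,T)$ be regular for $U$, and let $I$ be a unit interval. There is a measure $\mu$ of mass $M+1$, at least as large as Lebesgue measure on $I$, such that $|\int u'\,d\mu|\le M\|u\|_{(T)}$ for all $u\in U$.*

(b) *Let $G\ge1$ be an integer, let $M_0\ge6^{n+2}$ be an even integer, and put $M_k=M_0^{(G+1)^k}$. Then $(M_k,M_k^G)$ is regular for $U$ for all but at most $n$ values of $k\ge0$.*

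*Proof.* (a) Fix a compact interval containing the supports of all $u\in U$. In the dual of $U$, let $K_1$ be the set of functionals $u\mapsto-\int u'\,d\nu$, where $\nu$ is a positive measure of mass $M$ on this interval. Let $K_2$ be the set of functionals bounded in absolute value by $M\|\cdot\|_{(T)}$. These sets are compact and convex, with support functions $M\sup(-u')$ and $M\|u\|_{(T)}$.

Since $\int_Iu'\le2\|u\|_\infty$, regularity and the separation theorem show that the functional $u\mapsto\int_Iu'$ lies in $K_1+K_2$. Take $\mu$ to be Lebesgue measure on $I$ plus the corresponding $\nu$.

(b) Suppose regularity fails at $k_0<\dots<k_n$. Then there are $u_0,\dots,u_n\in U$ with
$$\|u_i\|_\infty=1,\qquad u_i'>-2/M_{k_i},\qquad\|u_i\|_{(M_{k_i}^G)}<2/M_{k_i}.$$
Consider an interval of length $M_{k_i}/2$ that starts at a point where $u_i=1$, or ends at a point where $u_i=-1$. Let $m_i(u)$ be the average of $u$ over it. The bound on $u_i'$ gives $|m_i(u_i)|\ge1/2$. Also $|m_i(u_l)|\le1$ for all $l$. For $l<i$, the length $M_{k_i}/2$ is an integer multiple of $M_{k_l}^G$, so $|m_i(u_l)|\le2/M_0$.

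Since $\dim U\le n$, there is a nontrivial relation $\sum\alpha_lu_l=0$. Choose $i$ to maximize $6^i|\alpha_i|$, and apply $m_i$. This gives
$$\frac{|\alpha_i|}2\le\sum_{l>i}|\alpha_l|+\frac2{M_0}\sum_{l<i}|\alpha_l|\le|\alpha_i|\Big(\frac15+\frac1{15}\Big),$$
which is impossible. □

**Lemma 4.2.** *Let $b:R^p\to R^p$ be smooth, with supremum norm and Lipschitz constant at most $C_0$. Suppose that for each $j$ the functions $x_j\mapsto b_j(x)$, obtained by fixing the other coordinates, lie in one space $U_j\subset C_c^\infty(R)$ of dimension at most $n$. Suppose also that*
$$\|b\|^2+\nabla\cdot b\le\eta\ \text{ on }R^p,\qquad-\int_{[0,1]^p}\nabla\cdot b\ge s,$$
*where $s>0$ and $0<\eta<1$. Then*
$$\log\log(1/\eta)\le C_p\,n+C(p,C_0,s),$$
*where $C_p$ depends only on $p$.*

*Proof.* For $0\le q\le p$, let $\mathcal B_q$ consist of the fields $f:R^q\to R^p$ obtained by averaging $b$ over $x_{q+1},\dots,x_p$ with a product of probability measures. These fields have supremum norm and Lipschitz constant at most $C_0$. For $q\ge1$, the functions $x_q\mapsto f_q(x)$ lie in $U_q$.

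Write $\operatorname{div}_qf=\sum_{j\le q}\partial_jf_j$. Say that $f$ has *defect at most* $\varepsilon$ if $\|f\|^2+\operatorname{div}_qf\le\varepsilon$ everywhere. Here the norm includes all $p$ components. If $f$ has defect at most $\varepsilon$ and $f^\pi\in\mathcal B_{q-1}$ is its average over $x_q$ under a probability measure $\pi$, Jensen's inequality gives
$$\|f^\pi\|^2+\operatorname{div}_{q-1}f^\pi\le\varepsilon-\int\partial_qf_q\,d\pi . \tag{4.2}$$

*Claim.* For each $q$ and each integer $a\ge1$ there is an integer $F_q(a)\ge a$, depending only on $p,q,a$, with the following property. Suppose that $M\ge M_*(p,C_0)$, that $T\ge M^{F_q(a)+1}$, and that $(M,T)$ is regular for every $U_j$. Then every $f\in\mathcal B_q$ with defect at most $M^{-F_q(a)}$ satisfies
$$\sup\|f\|\le M^{-a},\qquad-\int_I\operatorname{div}_qf\le M^{-a}$$
for every translate $I$ of $[0,1]^q$.

For $q=0$ take $F_0(a)=2a$. For $q\ge1$ define
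$$a_1=(p+2)a+3,\quad a_2=F_{q-1}(a_1),\quad a_3=F_{q-1}(a_2+2),\quad F_q(a)=a_3+1 .$$
Let $f$ have defect at most $\varepsilon=M^{-a_3-1}$. We use the induction hypothesis twice.

First let $\pi$ be uniform on any interval of length $T$. By (4.2), $f^\pi$ has defect at most $\varepsilon+2C_0/T\le M^{-a_3}$. By induction, $\sup\|f^\pi\|\le M^{-a_2-2}$. In particular
$$\|f_q(y,\cdot)\|_{(T)}\le M^{-a_2-2}\qquad\text{for all }y\in R^{q-1}.$$

Next write $I=I'\times I_q$, and take $\mu$ from Lemma 4.1(a) for $U_q$ and $I_q$. Then $|\int\partial_qf_q(y,\cdot)\,d\mu|\le M^{-a_2-1}$ for all $y$. For $\pi=\mu/(M+1)$, (4.2) shows that $f^\pi$ has defect at most $M^{-a_2}$. By induction,
$$-\int_{I'}\operatorname{div}_{q-1}f^\pi\le M^{-a_1}.$$
The function $\varepsilon-\operatorname{div}_qf$ is at least $\|f\|^2\ge0$, and $\mu$ dominates Lebesgue measure on $I_q$. Hence
$$\int_I(\varepsilon-\operatorname{div}_qf)\le\int_{I'}\!\int(\varepsilon-\operatorname{div}_qf)\,d\mu\,dy\le(M+1)(\varepsilon+M^{-a_1})+M^{-a_2-1}\le M^{2-a_1}.$$
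This bounds both $-\int_I\operatorname{div}_qf$ and $\int_I\|f\|^2$. Since $f$ is bounded and Lipschitz,
$$(\sup\|f\|)^{p+2}\le C(p,C_0)\sup_I\int_I\|f\|^2\le M^{3-a_1}=M^{-(p+2)a}.$$
This proves the claim.

Now put $G=F_p(1)+1$ and $M_0=6^{n+k_*}$, where $k_*\ge2$ is an integer with $6^{k_*}>\max(M_*,1/s)$. By Lemma 4.1(b), one of the $pn+1$ pairs $(M_k,M_k^G)$, $0\le k\le pn$, is regular for all the $U_j$. If $\eta\le M_{pn}^{-G}$, the claim with $q=p$ and $a=1$ gives $s\le1/M_k<s$. Therefore
$$\log(1/\eta)<G(G+1)^{pn}(n+k_*)\log6 .$$
Taking logarithms completes the proof. □

**Theorem 4.1.** *Let $p\ge1$.*

(a) *Let $s>0$ and $\rho\ge3$. Suppose a protocol with $N$ leaves satisfies*
$$R(0,\delta)\le r_0-s,\qquad R(\theta,\delta)\le r_0+\rho^{-2}\ \text{ for }\|\theta\|\le\rho .$$
*Then $N\ge c_p\log\log\rho-C$, and the length of the protocol is at least $\log_2\log\log\rho-C$. Here $c_p>0$ depends only on $p$, and $C$ only on $s,\Sigma,Q$.*

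(b) *A minimax estimator computed by a protocol equals $X$ almost surely.*

*Proof.* (a) We may assume that $\rho$ is large in terms of $s,\Sigma,Q$. Put $a=\rho/\sqrt p$, $K_t=[-t,t]^p$, and $\tilde h=\bar h1_{K_a}$.

By Lemma 2.1(a), $E_\theta\|h\|^2\le C$ on $K_a$. Thus $\tilde h$ satisfies the hypothesis of Lemma 2.1(b), and $\Delta(\cdot,\tilde h)$ is bounded and Lipschitz on $R^p$, with constants independent of $\rho$ and of the protocol. Apply Jensen's inequality to the quadratic term of $\Delta$, and the Cauchy–Schwarz inequality to the part of the linear term where $X\notin K_a$. We obtain
$$\Delta(\theta,\tilde h)\le\Delta(\theta,h)+Ce^{-c\rho^2},\qquad\theta\in K_{a/2}.$$

We next smooth further, so that the total smoothing acts separately on each coordinate. Fix $\sigma^2$ larger than every eigenvalue of $\Sigma$, and let $Y\sim N_p(0,\sigma^2I-\Sigma)$. Let $b^0$ be the convolution of $\tilde h$ with the $N_p(0,\sigma^2I)$ density. Averaging (2.1) gives
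$$\lambda\|b^0(\theta)\|^2+2\nabla\cdot b^0(\theta)\le E\,\Delta(\theta+Y,\tilde h). \tag{4.3}$$
On $K_{a/4}$ the right side is at most $C\rho^{-2}$. By the Lipschitz bound, $\Delta(\cdot,\tilde h)\le-s/4$ on a ball of radius $cs$ about the origin. Hence on $[0,1]^p$ the right side is at most $-s_1$, where $s_1>0$ depends only on $s,\Sigma,Q$.

Let $\zeta:R\to[0,1]$ be smooth, equal to $1$ on $[-1/8,1/8]$, and zero outside $[-1/4,1/4]$. Put $\chi(x)=\prod_j\zeta(x_j/a)$ and $b=(\lambda/4)\chi^2b^0$. Since
$$\frac\lambda2\chi\,|\nabla\chi'b^0|\le\frac{\lambda^2}{16}\chi^2\|b^0\|^2+\|\nabla\chi\|^2,$$
(4.3) gives, on all of $R^p$,
$$\|b\|^2+\nabla\cdot b\le\frac\lambda8\chi^2\big(\lambda\|b^0\|^2+2\nabla\cdot b^0\big)+\|\nabla\chi\|^2\le C\rho^{-2}.$$
Also $\nabla\cdot b\le-\lambda s_1/8$ on $[0,1]^p$. The supremum norm and Lipschitz constant of $b$ are bounded in terms of $\Sigma$ and $Q$.

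In (4.1), discard the leaves that have probability zero when $X\in K_a$. By Tonelli's theorem the remaining factors are integrable on $[-a,a]$. Restriction to $K_a$, convolution with the $N_p(0,\sigma^2I)$ density, and multiplication by $\chi^2$ all act factor by factor. Multiplication by $\Sigma Q$ only takes linear combinations of the components.

Lemma 4.2 therefore applies with $n=2N$ and $\eta=C\rho^{-2}$. This gives the bound on $N$. The length is at least $\log_2N$.

(b) Suppose $\delta$ is minimax and $h$ is not almost surely zero. Then $(\delta+X)/2$ is computed on the same tree, and
$$\Delta(\theta,h/2)=\tfrac12\Delta(\theta,h)-\tfrac14E_\theta h'Ah<0\qquad\text{for all }\theta .$$
This contradicts (a) as $\rho\to\infty$. □

**Note.** The proof uses the protocol only through the product form (4.1). Thus no estimator other than $X$ is minimax if each coordinate of $\delta-X$ is a finite sum of products of locally integrable functions of single coordinates. The proof also covers agents who share a random variable with $k$ possible values, with $N$ replaced by $kN$.

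## 5. The Case of Finitely Many Bits: Matching Protocols

Throughout this section $p\ge3$. In each protocol below, $h$ is determined by the leaf, so agent $i$ can report $X_i+(Q^{-1}\Sigma^{-1}h)_i$. Put
$$v_n=1\ \ (n\le0),\qquad v_n=2^{(3/2)^n}\ \ (n\ge1).$$
The first lemma produces a gain near the origin and moves the accompanying loss far away, along a staircase of rapidly growing boxes.

**Lemma 5.1.** *There is $\alpha>0$, depending only on $\Sigma$ and $Q$, such that the following hold for every $r\ge1$.*

(a) *For each $m\ge4$ there is a protocol of length at most $\log_2m+C$ with*
$$\Delta(\theta,h)\le-\frac{\alpha}{2r^2}P_\theta(\|X\|\le r)+v_{m-3}^{-2}\,P_\theta(\|X\|\ge v_{m-3}).$$

(b) *Suppose the agents also share a random integer, independent of $X$, that equals $n\ge1$ with probability $2^{-n}$. Then three bits give the same bound without its last term.*

*Proof.* Let $i(n)\in\{1,2,3\}$ be congruent to $n$ modulo $3$, and put $\ell_n=2rv_n$. Let $J_{-2}=J_{-1}=J_0=(-r,r]$. For $n\ge1$, let $J_n$ be the half-open interval of length $\ell_n$ adjoining $J_{n-3}$ on the right. The sets
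$$S_n=\{x:\ x_{i(k)}\in J_k\text{ for }k=n-2,n-1,n\},\qquad n\ge0,$$
are disjoint. Write $|S_n|=\ell_n\ell_{n-1}\ell_{n-2}$.

For $n\ge1$, let $\psi_n$ rise linearly from $0$ to $1$ on $J_{n-3}$, fall linearly to $0$ on $J_n$, and vanish elsewhere. Put
$$q_n(x)=\psi_n(x_{i(n)})\,1\{x_{i(n-1)}\in J_{n-1},\ x_{i(n-2)}\in J_{n-2}\},$$
which vanishes outside $S_{n-1}\cup S_n$. Put also
$$\Phi_n=\alpha\ell_02^n,\qquad c_n=\Phi_n/(\ell_{n-1}\ell_{n-2}),$$
and let $\Phi_0=c_0=0$. The field
$$\bar h=-\sum_{n=1}^mc_nq_ne_{i(n)}$$
has divergence $-(\Phi_{n+1}-\Phi_n)/|S_n|$ on $S_n$ for $n<m$. Its divergence is $\Phi_m/|S_m|$ on $S_m$, and zero elsewhere.

For $n\ge3$ we have $v_n/(v_{n-1}v_{n-2})=2^{-(3/2)^{n-2}/4}$. Hence
$$\kappa=\sup_{n\ge0}\frac{4^{n+1}v_n}{v_{n-1}v_{n-2}}<\infty .$$
Since $\ell_n$ is nondecreasing,
$$(c_n^2+c_{n+1}^2)|S_n|\le\frac{2\Phi_{n+1}^2\ell_n}{\ell_{n-1}\ell_{n-2}}\le2\alpha\kappa\,2^{-n-1}\Phi_{n+1}.$$
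With $\alpha=\min\{1,1/(4\Lambda\kappa)\}$ this gives
$$\Lambda2^{n+1}(c_n^2+c_{n+1}^2)\le\frac{\Phi_{n+1}}{2|S_n|}\le\frac{\Phi_{n+1}-\Phi_n}{|S_n|}. \tag{5.1}$$

(a) Agent 1 announces the index $k\le m$, with $i(k)=1$, for which $X_1\in J_k$, or announces that there is none. On any $S_n$ the three agents' indices differ by at most two. So agents 2 and 3 each have at most two relevant intervals, and two bits from each determine which of $S_0,\dots,S_m$, if any, contains $X$.

If $X\in S_n$, then for each $k\in\{n,n+1\}$ with $1\le k\le m$, agent $i(k)$ writes a bit $\xi_k$ that equals one with probability $\psi_k(X_{i(k)})$. All other $\xi_k$ are zero. Set $h=-\sum_kc_k\xi_ke_{i(k)}$.

The conditional mean of $h$ is $\bar h$, and $\|h\|^2\le c_n^2+c_{n+1}^2$ on $S_n$. By (5.1), $h'Ah+2\nabla\cdot\bar h\le0$ outside $S_m$. On $S_0$ this quantity is at most $-\Phi_1/|S_0|=-\alpha/(2r^2)$. On $S_m$ it is at most
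$$\frac{3\Phi_m}{|S_m|}=\frac{3\alpha2^m}{4r^2v_mv_{m-1}v_{m-2}}\le v_{m-3}^{-2}.$$
Since $\|x\|\ge v_{m-3}$ on $S_m$, Lemma 2.1 gives the result.

(b) When the shared integer is $n$, agent $i(n)$ writes a bit that equals one with probability $\psi_n(X_{i(n)})$. Agents $i(n-1)$ and $i(n-2)$ write the indicators of $J_{n-1}$ and $J_{n-2}$. If all three bits equal one, set $h=-2^nc_ne_{i(n)}$. Otherwise set $h=0$.

The conditional mean is now $\bar h$ with $m=\infty$, and $E[\|h\|^2\mid X]\le2^{n+1}(c_n^2+c_{n+1}^2)$ on $S_n$. The numbers $\Phi_{n+1}/|S_n|$ are bounded, so Lemma 2.1 applies, and (5.1) again gives the result. □

The next lemma replaces an arbitrary minimax estimator by one that needs only finitely many bits. The resulting excess risk is small enough for Lemma 5.1 to remove.

**Lemma 5.2.** *Let $h_0$ define a nonrandomized minimax estimator, and let $0<t<1$. For $L\ge3$ put*
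$$\zeta_L(x)=\big(1-\log(1+\|x\|)/\log L\big)_+ .$$
*There is a function $h_L$, constant on the cubes of a grid and zero for $\|x\|>L$, such that*
$$\Delta(\theta,h_L)\le t\zeta_L(\theta)^2\Delta(\theta,h_0)+\frac{C}{(1+\|\theta\|)^2\log^2L}\qquad\text{for }\|\theta\|\le2L, \tag{5.2}$$
$$\Delta(\theta,h_L)\le CL^{-3}P_\theta(\|X\|\le3L)\qquad\text{for }\|\theta\|\ge2L . \tag{5.3}$$
*The constant $C$ may depend on $t$ but not on $L$.*

*Proof.* Consider first $t\zeta_L^2h_0$. Write $z=\zeta_L(\theta)$, $d=\zeta_L(X)-z$ and $H=E_\theta h_0'Ah_0$. Since $1+\|\theta\|\le(1+\|X\|)(1+\|Z\|)$,
$$|d|\le w(1+\|Z\|)^2,\qquad\text{where }w=\frac1{(1+\|\theta\|)\log L}.$$
We have $\zeta_L(X)^4\le(z+d)^2\le(2-t)z^2+Cd^2$. By Lemma 2.1(b), the quadratic term of $\Delta(\theta,t\zeta_L^2h_0)$ is therefore at most $t^2(2-t)z^2H+Cw^2$. Expanding $(z+d)^2$ shows that the linear term is at most
$$tz^2\big(\Delta(\theta,h_0)-H\big)+Czw\sqrt H+Cw^2 .$$
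The sum of the two is at most
$$tz^2\Delta(\theta,h_0)-t(1-t)^2z^2H+Czw\sqrt H+Cw^2\le tz^2\Delta(\theta,h_0)+C'w^2 .$$

Let $h_L$ be the average of $t\zeta_L^2h_0$ over the cubes of a grid whose cubes have diameter less than one. It vanishes for $\|x\|>L$, and $\int\|h_L\|^2\le CL^p$. The map $h\mapsto\Delta(\theta,h)$ is continuous on $L^2(dx)$, uniformly in $\theta$. So (5.2) holds if the grid is fine enough.

For (5.3), let $\|x\|\le L$ and $\|\theta\|\ge2L$, and put $x^*=x+L(\theta-x)/\|\theta-x\|$. Then $\|x^*\|\le2L$ and
$$\varphi(x-\theta)\le e^{-cL\|\theta-x\|}\varphi(x^*-\theta).$$
Also $\varphi(y+u)+\varphi(y-u)\ge c\varphi(y)$ for $\|u\|\le1$, so $\varphi(x^*-\theta)\le CP_\theta(\|X-x^*\|\le1)$. Hence
$$(1+\|x-\theta\|)\,\varphi(x-\theta)\le Ce^{-cL^2}P_\theta(\|X\|\le3L).$$
Integrating against $\|h_L\|^2+\|h_L\|$ and using Lemma 2.1(a) gives (5.3). □

**Lemma 5.3.** *Suppose that in a protocol $h$ is determined by the leaf. For every $\varepsilon>0$ there is a deterministic protocol on the same tree whose risk differs from the original risk by at most $\varepsilon$ at every $\theta$.*

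*Proof.* A *plan* for agent $j$ assigns a bit to each of that agent's nodes. Given $X_j=t$, the agent follows each of the finitely many plans $\sigma$ with some probability $\pi_j(\sigma\mid t)$.

Divide $R$ into intervals $I$ of length $\eta$. Divide each $I$ into subintervals of lengths $\int_I\pi_j(\sigma\mid t)\,dt$, and let the agent follow $\sigma$ on the corresponding subinterval. This replaces $a_{j\tau}$ by an indicator $\tilde a_{j\tau}$, and $\tilde a_{j\tau}-a_{j\tau}$ has a primitive bounded by $\eta$.

Now
$$\Delta(\theta,h)=\sum_\tau\int\prod_ja_{j\tau}(x_j)\,k_\tau(x-\theta)\,dx,\qquad k_\tau(z)=(h_\tau'Ah_\tau+2h_\tau'\Sigma^{-1}z)\varphi(z).$$
Replace the factors one at a time, integrating by parts in the variable concerned. The total change is at most $\eta\sum_{\tau,j}\int|\partial_jk_\tau|$. □

**Theorem 5.1.** *Let $p\ge3$.*

(a) *Let $\delta_0$ be any minimax estimator, and fix $\varepsilon>0$ and $\rho_0>0$. There is a constant $C$ such that, for every $\rho\ge3$, some deterministic protocol of length at most $\log_2\log\log\rho+C$ satisfies*
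$$\begin{aligned}R(\theta,\delta)&\le R(\theta,\delta_0)+\varepsilon&&\text{for }\|\theta\|\le\rho_0,\\ R(\theta,\delta)&<r_0&&\text{for }\|\theta\|\le\rho,\\ R(\theta,\delta)&\le r_0+\rho^{-2}&&\text{for all }\theta .\end{aligned}$$

(b) *If the agents have private randomness and share one geometrically distributed random integer, three bits suffice for $R(\theta,\delta)<r_0$ at every $\theta$.*

*Proof.* Part (b) follows from Lemma 5.1(b).

For (a), we may take $\delta_0$ nonrandomized, by Jensen's inequality. We may also take $\rho$ large, and in particular $\rho\ge\rho_0$. Choose $t<1$ with $(1-t^2)r_0\le\varepsilon/2$. For $L$ to be chosen, put $J=\lceil\log_2(3L)\rceil$.

Agent 1 first selects a procedure at random and announces it.

- With probability $t$, the agents compute $h_L$. Each names the grid interval containing its observation, or reports that the observation lies outside $[-L,L]$.
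- With probability $(1-t)/(J+1)$ each, they run the protocol of Lemma 5.1(a) with $r=2^j$, for $j=0,\dots,J$.

Put $v=v_{m-3}$ and
$$\Gamma(\theta)=\frac{(1-t)\alpha}{4(J+1)}\sum_{j=0}^J4^{-j}P_\theta(\|X\|\le2^j).$$
Then
$$\Delta(\theta,h)\le t\Delta(\theta,h_L)-2\Gamma(\theta)+v^{-2}P_\theta(\|X\|\ge v).$$

If $\|\theta\|\le2L$, the smallest $j$ with $2^j\ge1+\|\theta\|$ gives
$$\Gamma(\theta)\ge\frac{c}{(1+\|\theta\|)^2\log L}.$$
For every $\theta$, the term $j=J$ gives
$$\Gamma(\theta)\ge\frac{c\,P_\theta(\|X\|\le3L)}{L^2\log L}.$$
Here $c$ does not depend on $L$. For large $L$, therefore, $\Gamma$ exceeds the error terms in (5.2) and (5.3), and for all $\theta$
$$\Delta(\theta,h)\le t^2\zeta_L(\theta)^2\Delta(\theta,h_0)-\Gamma(\theta)+v^{-2}P_\theta(\|X\|\ge v). \tag{5.4}$$
Since $-r_0\le\Delta(\theta,h_0)\le0$, the first term is nonpositive. For large $L$ it is also at most $\Delta(\theta,h_0)+\varepsilon$ on $\|\theta\|\le\rho_0$. Fix such an $L$, independently of $\rho$.

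Let $m\ge4$ be the least integer with $v_{m-3}\ge\rho^2$. Then $m\le C\log\log\rho$, so the length is at most $\log_2\log\log\rho+C$.

On $\|\theta\|\le\rho$ we have $\Gamma(\theta)\ge ce^{-C\rho^2}$, while $P_\theta(\|X\|\ge v)\le Ce^{-c\rho^4}$. For large $\rho$, the sum of the last two terms of (5.4) is thus negative and bounded away from zero on this ball. Everywhere it is at most $\rho^{-4}$. All three assertions hold with a positive margin, and Lemma 5.3 removes the randomization. □

Let $s^*$ be the supremum of $r_0-R(0,\delta)$ over all minimax estimators $\delta$. By Example 2.1, $s^*>0$. Let $B(s,\rho)$ be the least length of a protocol with $R(0,\delta)\le r_0-s$ and $R(\theta,\delta)\le r_0$ for $\|\theta\|\le\rho$.

**Corollary 5.1.** *Fix $p\ge3$, $\Sigma$, $Q$ and $0<s<s^*$. Then*
$$B(s,\rho)=\log_2\log\log\rho+O(1)\qquad\text{as }\rho\to\infty .$$
*The same holds if only deterministic protocols are allowed.*

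*Proof.* The lower bound is Theorem 4.1(a). For the upper bound, choose a minimax $\delta_0$ that saves more than $s$ at the origin, and apply Theorem 5.1(a) with small $\varepsilon$. □

**Note.** It matters that length is measured in the worst case. In Theorem 5.1(b), agent 1 could draw the integer privately and announce it in unary. This dominates $X$ with five bits on average and no shared randomness, but the number of bits is unbounded, as Theorem 4.1(b) requires.

## 6. Summary and Conclusions

For known positive definite $\Sigma$ and $Q$, we have determined how much the agents must pool in order to improve on $X$.

(a) If each agent sees its own coordinate and a fixed set of linear statistics, improvement is possible exactly under condition (T). When it is possible, a three-dimensional James–Stein rule applied to commonly held statistics achieves it.

(b) With a bounded number of bits and no shared randomness, $X$ is the only minimax estimator, in every dimension.

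(c) For fixed $p\ge3$ and without shared randomness, a fixed saving $s\in(0,s^*)$ at the origin with no loss on $\|\theta\|\le\rho$ costs $\log_2\log\log\rho+O(1)$ bits in the worst case. The quantities $p$, $\Sigma$, $Q$ and $s$ affect only the bounded term.

(d) For $p\ge3$, one shared random integer reduces the cost of domination on all of $R^p$ to three bits.

We have not determined how the bounded term in (c) grows with $p$. Nor have we treated unknown $\Sigma$, or agents who both share linear statistics and exchange bits.
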